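\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\title{A Nikodym Obstruction to Almost Sure Optimality Conditions for Multiobjective Fractional Bilevel Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The necessary optimality conditions of Lara, Pandey and Singh for multiobjective fractional bilevel problems rest on a reduction to a single-level problem. This reduction can lose solutions. We ask whether it can be saved by adding a random function to the lower level constraints, with a law that does not depend on the problem.

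For every law carried by the real analytic functions, or by any quasianalytic space, we construct a problem with continuous lower level data and a lower semicontinuous objective for which the reduction fails almost surely. If the noise depends only on the follower's variable and the leader has at least two variables, we also construct a problem with continuous data and a coupling constraint that almost surely satisfies all hypotheses of their multiplier rule and has no multipliers. Both constructions use Nikodym sets.

The obstruction is sharp among Denjoy--Carleman classes. Every non-quasianalytic class carries an arbitrarily small noise under which the reduction holds almost surely, for Borel upper level data, lower semicontinuous lower level data and uniformly bounded perturbed lower level feasible sets.
\end{abstract}

\section{Introduction}

In a bilevel program, a leader optimizes over decisions that must be optimal for a follower. The feasible set is given only implicitly, so optimality conditions are usually derived for a single-level problem. Such conditions are valid for the bilevel problem only if its solutions survive the reformulation.

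Let $\F_k,\G_k,\Hc_j,f,\phi_s$ be real functions on $\R^{n_1}\times\R^{n_2}$, where $1\le k\le n$, $1\le s\le q$ and $j$ runs over a finite set $J$. We consider the problem
\[
(\mathrm A):\quad
\begin{cases}
\R^n_+-\min\limits_{x,y}\ \Big(\dfrac{\F_1(x,y)}{\G_1(x,y)},\dots,\dfrac{\F_n(x,y)}{\G_n(x,y)}\Big)\\[2mm]
\text{s.t. }\ \Hc_j(x,y)\le0\ \ (j\in J),\qquad y\in\mathfrak B(x).
\end{cases}
\]
Here $\mathfrak B(x)$ is the set of minimizers of $f(x,\cdot)$ on $Y(x)=\{z:\phi_s(x,z)\le0\text{ for all }s\}$.

Lara, Pandey and Singh \cite{LPS} treat (A) without continuity assumptions, using the directional convexificators of Dempe and Pilecka \cite{DP}. They replace $y\in\mathfrak B(x)$ by $y\in Y(x)$ and $\Psi(x,y)\le0$, where $\Psi$ is the max--min function of Gadhi and Dempe \cite{GD}. This gives a single-level problem $(\mathrm A^*)$. Their multiplier rule \cite[Theorem 3.4]{LPS}, and through it their strong duality theorem, use the assertion that local weak Pareto solutions of (A) remain so for $(\mathrm A^*)$. The assertion can fail when the follower has no strictly feasible point (Example \ref{ex:basic}). That example looks accidental, and one may hope that the results of \cite{LPS} hold after a small random perturbation.

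Earlier work supports this hope. G\"unzel, Jongen and Stein \cite{GJS} describe the closure of the feasible set of a generic smooth generalized semi-infinite program. Jiang, He, Hong and Zhang \cite{JHHZ} show that random linear and constant terms make a smooth lower level problem nondegenerate at almost every $x$. Perturbations of the objective in constrained sup--inf problems are studied in \cite{GKR}, and pathologies of unperturbed smooth bilevel programs in \cite{BLPV}. These results do not decide the question in the generality of \cite{LPS}. A discontinuous objective distinguishes a set from its closure, and the leader is free to choose an exceptional $x$.

\begin{table}[h!]
\centering\small
\begin{tabular}{|p{1.8cm}|p{2.9cm}|p{2.6cm}|p{3.4cm}|}
\hline
\textbf{Reference}&\textbf{Model}&\textbf{Perturbation}&\textbf{Result}\\ \hline
\cite{GJS}&Smooth generalized semi-infinite&Generic data&Closure of the feasible set\\ \hline
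\cite{JHHZ}&Smooth bilevel&Random linear and constant terms&Nondegeneracy for almost every $x$\\ \hline
\cite{LPS}&Discontinuous fractional bilevel&None&Multiplier rule via $(\mathrm A^*)$\\ \hline
Section \ref{sec:neg}&As in \cite{LPS}&Any quasianalytic noise&Almost sure counterexamples\\ \hline
Section \ref{sec:pos}&As in \cite{LPS}, under (S) and boundedness&Random series of bumps&Almost sure reduction\\ \hline
\end{tabular}
\caption{Related results on reformulations and perturbations}
\end{table}

We add a random function $u$ to every $\phi_s$. As with the probes in the theory of prevalence \cite{HSY}, one law must serve all problems. We prove the following.
\begin{itemize}
\item No quasianalytic noise $u(z)$ restores the multiplier rule when $n_1\ge2$, even for continuous data and affine objectives at both levels (Theorem \ref{thm:kkt}). The example has one upper level constraint, which involves $y$.
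\item No quasianalytic noise $u(x,z)$ restores the reduction for lower semicontinuous (lsc) objectives, even without upper level constraints (Theorem \ref{thm:lsc}).
\item A random series of bumps $u(z)$ restores the reduction for all Borel upper level data and lsc lower level data, whenever the perturbed sets $Y(x)$ are uniformly bounded (Theorem \ref{thm:pos}). Hence, for $n_1\ge2$, a Denjoy--Carleman class contains a suitable noise exactly when it is not quasianalytic (Theorem \ref{thm:threshold}).
\end{itemize}
The negative results need no density and no bound on the number of random parameters. They cover random polynomials of unbounded degree and Gaussian fields with squared exponential covariance.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:private} proves the underlying statement about random smooth functions. Section \ref{sec:neg} contains the counterexamples, and Section \ref{sec:pos} the matching positive results.

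\section{Preliminaries}\label{sec:pre}

We write $w=(x,y)$, $t^+=\max\{t,0\}$, $\Phi_k=\F_k/\G_k$ and $g=\max_s\phi_s$. The convex hull, the generated convex cone, the closure and the negative polar of a set $S$ are $co\,S$, $pos\,S$, $cl\,S$ and $S^\circ$. All problems satisfy:
\begin{itemize}
\item[(S)] $f$ and the $\phi_s$ are lsc; the $\F_k,\G_k,\Hc_j$ are Borel; $\G_k>0$; and $\F_k\ge0$ wherever the upper level constraints hold.
\end{itemize}
Let $\M$ be the feasible set of (A). A point $\check w\in\M$ is a \emph{weak Pareto solution} if no $w\in\M$ satisfies $\Phi_k(w)<\Phi_k(\check w)$ for all $k$. It is a \emph{local} one if this holds within a neighborhood of $\check w$.

Call the problem \emph{bounded} if $\bigcup_xY(x)$ lies in the interior of a compact set $\Theta$. In this case
\[
\Psi(x,y)=\max_{z\in\Theta}\min\big\{f(x,y)-f(x,z),\ -\Delta(\phi_1(x,z),\dots,\phi_q(x,z))\big\},
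\]
where $\Delta$ is the signed distance to $-\R^q_+$. Problem $(\mathrm A^*)$ has the objectives of (A) and the feasible set
\[
E=\{w:\Hc_j(w)\le0\ (j\in J),\ g(w)\le0,\ \Psi(w)\le0\}.
\]
Since $\Delta$ is negative exactly on the interior of $-\R^q_+$,
\begin{equation}\label{eq:psi}
\Psi(x,y)\le0\iff f(x,y)\le f(x,z)\ \text{ for all $z$ with }g(x,z)<0.
\end{equation}
So $E$ does not depend on $\Theta$, and $\M\subseteq E$. The reduction is the following transfer property.
\begin{itemize}
\item[(T)] Every local (respectively, global) weak Pareto solution of (A) is a local (respectively, global) weak Pareto solution of $(\mathrm A^*)$.
\end{itemize}

\begin{example}\label{ex:basic}
Let $n_1=n_2=1$, $f(x,z)=z$ and $\phi_1(x,z)=(z^2-\min\{x^2,1\})^+$. The leader minimizes $2-x$ subject to $0\le x\le1$ and $y=0$. Then $\M=\{(0,0)\}$, while \eqref{eq:psi} gives $E=[0,1]\times\{0\}$. The solution of (A) is not a local solution of $(\mathrm A^*)$.
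\end{example}

We next recall the multiplier rule. Fix $\check w\in E$. Let $D$ be the cone of directions $d$ such that $h(\check w+td)\to h(\check w)$ as $t\downarrow0$ for all $h\in\{\Phi_k,\Hc_j,\phi_s,\Psi\}$. A nonempty closed set $\partial h$ is a \emph{directional upper convexificator} of $h$ at $\check w$ if the lower Dini derivative satisfies
\[
h^-(\check w;d)\le\sup_{a\in\partial h}\langle a,d\rangle\qquad(d\in D).
\]
It is \emph{semi-regular} if the upper Dini derivative $h^+$ satisfies the same bound. Upper semicontinuity (usc) means that, for each $\eps>0$, the convexificators chosen at points near $\check w$ lie within $\eps$ of the one at $\check w$.

Let $\Xi$ be the union of $D^\circ$, $\partial\Psi$ and the convexificators of the active $\Hc_j$ and $\phi_s$. Let $T(E,\check w)$ be the contingent cone. Let $W(E,\check w)$ be the cone of all $d$ with $\check w+t_md\in E$ for some $t_m\downarrow0$. The hypotheses of \cite[Theorem 3.4]{LPS} are:
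\begin{itemize}
\item[(h1)] $\F_k$ and $-\G_k$ have bounded semi-regular convexificators, $\Hc_j,\phi_s,\Psi$ have upper convexificators, and all are usc at $\check w$;
\item[(h2)] $E$ is locally star-shaped at $\check w$, that is, for each $w\in E$ we have $\check w+t(w-\check w)\in E$ for all small $t>0$;
\item[(h3)] $\Xi^\circ\subseteq T(E,\check w)\cap D$;
\item[(h4)] $pos\,\Xi$ is closed.
\end{itemize}
The further assumption $(H_0)$ of \cite{LPS} is automatic for continuous functions. The conclusion of that theorem implies
\begin{equation}\label{eq:kkt}
0\in\sum_{k=1}^n\xi_k\,co\big(\partial\F_k+\Phi_k(\check w)\,\partial(-\G_k)\big)+pos\,\Xi
\quad\text{for some }\xi\in\R^n_+\setminus\{0\}.
\end{equation}
The two are equivalent when the convexificators are convex. For continuous data, where $D$ is the whole space, we consider the property
\begin{itemize}
\item[(K)] At every local weak Pareto solution of (A), (h1)--(h4) imply \eqref{eq:kkt}.
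\end{itemize}

A \emph{noise} is a Borel probability measure $\mu$ on $C(\R^{n_2})$, with the topology of locally uniform convergence. A \emph{joint noise} is such a measure on $C(\R^{n_1+n_2})$. It is \emph{carried by} a set $\Lc$ if $\Lc$ contains a Borel set of full measure. Replacing each $\phi_s$ by $\phi_s+u$ gives the problems $(\mathrm A_u)$ and $(\mathrm A_u^*)$, with associated objects $Y_u,\mathfrak B_u,\Psi_u,\M_u,E_u$. We call $u$ \emph{admissible} if $(\mathrm A_u)$ is bounded.

We use standard facts about Polish spaces \cite{Kechris}. These are inner regularity by compact sets, Lusin's theorem, measurability of projections of Borel sets, and measurable selection. By the Lusin--Souslin theorem, a noise carried by $C^\infty$ is a Borel measure for the usual topology of $C^\infty$.

A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. A linear space $\Lc\subseteq C^\infty(\R^N)$ is \emph{quasianalytic} if no nonzero member is flat at any point. The real analytic functions form such a space.

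Let $(M_k)$ be a positive sequence with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. The Denjoy--Carleman class $C\{M\}$ consists of the smooth $u$ with $\sup|\partial^\alpha u|\le AB^{|\alpha|}M_{|\alpha|}$ for all $\alpha$, where $A$ and $B$ depend on $u$.

\begin{lemma}\label{lem:DC}
If $\sum_kM_{k-1}/M_k=\infty$, then $C\{M\}$ is quasianalytic. Otherwise there are nonzero smooth functions $\chi\ge0$, with supports of arbitrarily small diameter, such that $|\partial^\alpha\chi|\le2^{|\alpha|}M_{|\alpha|}$ for all $\alpha$.
\end{lemma}

\begin{proof}
The first assertion is the Denjoy--Carleman theorem \cite[Theorem 19.11]{Rudin}, applied on lines.

For the second, put $a_0=\delta$ and $a_k=\min\{\delta,M_{k-1}/M_k\}$. This sequence is nonincreasing, and its sum $a$ tends to $0$ with $\delta$. By \cite[Theorem 1.3.5]{Hormander}, there is a smooth $v\ge0$, supported in $[0,a]$, with $\int v=1$ and $|v^{(k)}|\le2^k/(a_0\cdots a_k)$. Since $a_k=M_{k-1}/M_k$ for large $k$, we get $|v^{(k)}|\le A2^kM_k$. Finally $M_iM_j\le M_{i+j}$, so a small multiple of $v(z_1)\cdots v(z_N)$ has the required properties.
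\end{proof}

The last tool is due to Nikodym \cite{Nikodym} for a square and to Davies \cite{Davies} for the plane.

\begin{lemma}\label{lem:nik}
There is a set $S\subseteq\R^2$ with Lebesgue null complement such that each $\zeta\in S$ lies on a line that meets $S$ only at $\zeta$.
\end{lemma}

\section{Private points of random functions}\label{sec:private}

Let $Z$ be a family of functions on $\R^N$. A point $w$ is \emph{private} for $u\in Z$ if $u'(w)\ne u(w)$ for every other $u'\in Z$. We show that every measure carried by a quasianalytic space has a family of full measure in which all members have private points. The first step is a periodic form of Lemma \ref{lem:nik} with uniform margins.

\begin{lemma}\label{lem:per}
Let $0<\delta<\Lambda$ and $\eps>0$. There are numbers $L,\eta>0$ and a closed $\mathbb Z^2$-periodic set $P\subseteq\R^2$ such that $[0,1]^2\setminus P$ has area less than $\eps$ and the following holds. For each $\zeta\in P$ there is $t\in[-L,L]$ with
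\[
d\big(\zeta+\beta(-t,1),P\big)\ge\eta\qquad\text{whenever }\delta\le|\beta|\le\Lambda.
\]
\end{lemma}

\begin{proof}
Intersect all integer translates of $S$. Then delete every horizontal line that meets the result in exactly one point. By Fubini's theorem, the remaining set is periodic and has null complement. Each of its points lies on a non-horizontal line that meets it nowhere else.

By inner regularity on the torus, this set has a closed periodic subset $P$ of the required area. Given $\zeta\in P$, let $(-t,1)$ be the direction of its line. The compact set $\{\zeta+\beta(-t,1):\delta\le|\beta|\le\Lambda\}$ has positive distance from $P$. The same $t$ works for all points near $\zeta$, with half that distance. Compactness of $P/\mathbb Z^2$ gives $L$ and $\eta$.
\end{proof}

On a short interval, a smooth function is nearly determined by its value and slope. This allows us to apply the planar lemma to any compact family.

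\begin{lemma}\label{lem:step}
Let $\mu$ be a Borel probability measure on $C^\infty(\R^N)$ and let $K\subseteq C^\infty(\R^N)$ be compact. Fix a multi-index $\alpha$, an index $i\le N$, a nonempty open set $O\subseteq\R^N$ and $\delta,\eps>0$. Then there is a compact $K'\subseteq K$ with $\mu(K\setminus K')<\eps$ and the following property. For each $u\in K'$ there is $w\in O$ at which no $u'\in K'$ satisfies
\begin{equation}\label{eq:cross}
\partial^\alpha(u'-u)(w)=0\quad\text{and}\quad|\partial_i\partial^\alpha(u'-u)(w)|\ge\delta.
\end{equation}
\end{lemma}

\begin{proof}
Fix $w_0\in O$ and put $\gamma_u(\tau)=\partial^\alpha u(w_0+\tau e_i)$. By compactness there is $\Lambda>\delta$ that bounds the first two derivatives of $\gamma_{u'}-\gamma_u$ on $[-1,1]$ for all $u,u'\in K$. Take $P,L,\eta$ from Lemma \ref{lem:per}, applied with $\delta/2$, $\Lambda$ and $\eps$. Choose $h>0$ so small that
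\[
hL\le1,\qquad w_0+[-hL,hL]e_i\subseteq O,\qquad\Lambda hL\le\delta/2,\qquad\Lambda hL^2<\eta.
\]
For $\theta\in[0,1]^2$ define
\[
\mathcal J_\theta(u)=\big(\gamma_u(0)/h,\ \dot\gamma_u(0)\big)+\theta.
\]
For fixed $u$, the set of $\theta$ with $\mathcal J_\theta(u)\notin P$ has the same area as $[0,1]^2\setminus P$. By Fubini's theorem, there is $\theta$ for which the compact set $K'=\{u\in K:\mathcal J_\theta(u)\in P\}$ satisfies $\mu(K\setminus K')<\eps$.

Let $u\in K'$. Let $t$ be the number attached to $\zeta=\mathcal J_\theta(u)$ by Lemma \ref{lem:per}, and put $w=w_0+hte_i$. Suppose that $u'\in K'$ satisfies \eqref{eq:cross}. Write $\gamma=\gamma_{u'}-\gamma_u$ and $\beta=\dot\gamma(0)$. From $|\dot\gamma(ht)|\ge\delta$ we get $\delta/2\le|\beta|\le\Lambda$. From $\gamma(ht)=0$ and Taylor's formula we get
\[
|\gamma(0)/h+t\beta|\le\Lambda hL^2/2<\eta.
\]
So the point $\mathcal J_\theta(u')=\zeta+(\gamma(0)/h,\beta)$ of $P$ is at distance less than $\eta$ from $\zeta+\beta(-t,1)$. This contradicts the choice of $t$.
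\end{proof}

\begin{theorem}\label{thm:private}
Let $\mu$ be a Borel probability measure on $C^\infty(\R^N)$ carried by a linear space $\Lc$. There are nonempty compact sets $Z_1\subseteq Z_2\subseteq\dots\subseteq\Lc$, whose union $Z$ has full measure, and relatively open sets $\Omega_1,\Omega_2,\ldots\subseteq Z\times\R^N$ such that:
\begin{itemize}
\item[(i)] $\{w:(u,w)\in\Omega_k\}$ is dense in $\R^N$ for all $k$ and all $u\in Z$;
\item[(ii)] if $(u,w)\in\Omega:=\bigcap_k\Omega_k$, $u'\in Z$ and $u'(w)=u(w)$, then $u'-u$ is flat at $w$.
\end{itemize}
In particular, if $\Lc$ is quasianalytic, then $w$ is private for $u$ whenever $(u,w)\in\Omega$, and every $u\in Z$ has a residual set of private points.
\end{theorem}

\begin{proof}
For $l\ge1$ take a compact subset of $\Lc$ of measure greater than $1-2^{-l-1}$. Apply Lemma \ref{lem:step} to it for all $\alpha$, all $i$, all rational $\delta>0$ and all rational balls $O$, with total loss less than $2^{-l-1}$. The intersection $K_l$ of the resulting sets is compact, and $\mu(K_l)>1-2^{-l}$. Put $Z_j=\bigcap_{l\ge j}K_l$, so that $\mu(Z_j)>1-2^{1-j}$.

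For each $j,\alpha,i$ and rational $\delta>0$, consider the set
\[
\{(u,w)\in Z\times\R^N:\text{no }u'\in Z_j\text{ satisfies \eqref{eq:cross}}\}.
\]
Enumerate these sets as $\Omega_k$. They are open, because \eqref{eq:cross} is a closed condition and $Z_j$ is compact. Given $u\in Z$, some $K_l$ contains both $u$ and $Z_j$. By the construction of $K_l$, the section over $u$ meets every rational ball. This proves (i).

Now let $(u,w)\in\Omega$ and $u'\in Z$. Then $\partial^\alpha(u'-u)(w)=0$ implies $\partial_i\partial^\alpha(u'-u)(w)=0$, for all $\alpha$ and $i$. Induction on $|\alpha|$ gives (ii). The last assertion follows from (ii), (i) and Baire's theorem.
\end{proof}

\begin{remark}
For affine functions of one variable, Theorem \ref{thm:private} is a dual form of the accessibility results of Davies \cite{Davies} and, for arbitrary measures, of Cs\"ornyei \cite{Csornyei}. The averaging over $\theta$ is in the spirit of the latter paper. Chang, McDonald and Taylor \cite{CMT} prove a related covering theorem for translates of a fixed curve. In Theorem \ref{thm:private} the family may be infinite-dimensional.
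\end{remark}

For joint noise, we need private points that can be told apart by a single coordinate.

\begin{lemma}\label{lem:cantor}
In the setting of Theorem \ref{thm:private}, fix $j$ and a closed cube $Q\subseteq\R^N$. There are a compact set $\Gamma_j\subseteq Q$, on which the first coordinate is injective, and a continuous surjection $(\pi,r):\Gamma_j\to Z_j\times[0,1]$ with $(\pi(w),w)\in\Omega$ for all $w\in\Gamma_j$.
\end{lemma}

\begin{proof}
Take a continuous surjection $(\pi,r)$ from the Cantor set $\mathcal C$ onto the compact metrizable space $Z_j\times[0,1]$. We construct successively finer finite partitions $\mathcal A_k$ of $\mathcal C$ into nonempty clopen sets, and closed cubes $Q_{k,A}$ for $A\in\mathcal A_k$. Start with $\mathcal A_0=\{\mathcal C\}$ and the cube $Q$. For $k\ge1$ we require:
\begin{itemize}
\item $A$ and $Q_{k,A}$ have diameter at most $2^{-k}$, and $Q_{k,A}\subseteq Q_{k-1,A'}$ when $A\subseteq A'\in\mathcal A_{k-1}$;
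\item $\pi(A)\times Q_{k,A}\subseteq\Omega_k$;
\item the cubes of level $k$ have pairwise disjoint projections to the first axis.
\end{itemize}
The set $\Omega_k$ is open and has dense sections. So each point of $A'\in\mathcal A_{k-1}$ has a clopen neighborhood in $A'$ and a cube that satisfy the first two conditions. Pass to a finite subcover and make its members disjoint. Then shrink the finitely many cubes to obtain the third condition.

For $a\in\mathcal C$, the nested cubes attached to $a$ meet in one point $w(a)$. The map $w$ is continuous, its first coordinate is injective, and $(\pi(a),w(a))\in\Omega$. Put $\Gamma_j=w(\mathcal C)$ and transport $(\pi,r)$ by this homeomorphism.
\end{proof}

\section{Failure of the necessary optimality conditions}\label{sec:neg}

In the examples below, the leader's decision names a guess of the noise. A correct guess cancels the noise and recreates Example \ref{ex:basic}. A wrong guess is detected at a private point.

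Let $Z=\bigcup_jZ_j$, where the $Z_j$ are nonempty compact subsets of $C(\R^{n_1+n_2})$. Suppose that a function $u_x\in Z$ is assigned to each $x$ in a set $X\subseteq\R^{n_1}$. Let
\[
c:\R^{n_1}\to[0,1]^{n_2},\qquad r:\R^{n_1}\to[0,1],\qquad U:\R^{n_1+n_2}\to\R
\]
be continuous, with $U(x,z)=u_x(x,z)$ for $x\in X$. The function
\[
b(x,z)=\sum_{j\ge1}(\|z\|-j)^+\max_{u\in Z_j}|u(x,z)|
\]
is a locally finite sum of continuous functions. Define a follower with one constraint by
\begin{equation}\label{eq:follower}
\begin{aligned}
f(x,z)&=z_1,\\
\phi(x,z)&=-U(x,z)+\big(\|z-c(x)\|^2-r(x)^2\big)^+\big(1+|U(x,z)|+b(x,z)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:core}
For the follower \eqref{eq:follower}, every $u\in Z$ is admissible. Moreover, let $u\in Z$ and $x\in X$, and suppose that $w=(x,c(x))$ satisfies the upper level constraints.
\begin{itemize}
\item[(i)] If $u=u_x$, then $w\in E_u$, and $w\in\M_u$ if and only if $r(x)=0$.
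\item[(ii)] If $u(w)\ne u_x(w)$, then $w\notin E_u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $u\in Z_j$ and $\|z\|\ge\max\{j+1,\sqrt{n_2}+2\}$. Then $b\ge|u|$ at $(x,z)$ for every $x$, and the positive part in \eqref{eq:follower} is at least $1$. Hence $\phi+u\ge1$ there, so $u$ is admissible.

(i) The function $(\phi+u)(x,\cdot)$ is nonnegative. It vanishes exactly on the closed ball with center $c(x)$ and radius $r(x)$. There is no strictly feasible point, so $w\in E_u$ by \eqref{eq:psi}. The center minimizes $z_1$ on the ball exactly when $r(x)=0$.

(ii) We have $(\phi+u)(w)=u(w)-u_x(w)\ne0$. If this number is positive, then $w$ violates the constraint. If it is negative, then $c(x)-te_1$ is strictly feasible for small $t>0$ and has a smaller value of $f$. In that case $\Psi_u(w)>0$.
\end{proof}

The first counterexample concerns the multiplier rule itself.

\begin{theorem}\label{thm:kkt}
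Let $n_1\ge2$, $n_2\ge1$ and $n\ge1$, and let $\mu$ be a noise carried by a quasianalytic space. There is a problem {\rm(A)} with continuous data, affine objectives at both levels and one constraint at each level, such that for $\mu$-almost every $u$:
\begin{itemize}
\item[(i)] $u$ is admissible, $E_u$ is a segment, and $\M_u$ consists of one of its endpoints, $\check w$;
\item[(ii)] $\check w$ is a weak Pareto solution of $(\mathrm A_u)$ but not a local weak Pareto solution of $(\mathrm A^*_u)$;
\item[(iii)] there are convexificators for which {\rm(h1)--(h4)} hold at $\check w$ and \eqref{eq:kkt} fails.
\end{itemize}
Thus {\rm(T)} and {\rm(K)} both fail almost surely.
\end{theorem}

\begin{proof}
\emph{Construction.} Apply Theorem \ref{thm:private} with $N=n_2$. The set $\Omega$ is Borel and has dense sections. So there is a $\mu$-measurable map $\kappa:Z\to[0,1]^{n_2}$ with $(u,\kappa(u))\in\Omega$. Fix also a Borel injection $\iota:Z\to[0,1]$. By Lusin's theorem there are disjoint compact sets $K_m\subseteq Z$, whose union $Z'$ has full measure, such that $\kappa$ and $\iota$ are continuous on each $K_m$.

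The set $X_1=\bigcup_m(2m+\iota(K_m))$ is closed in $\R$. Sending $2m+\iota(u)$ to $u\in K_m$ defines a continuous bijection $x_1\mapsto u_{x_1}$ from $X_1$ onto $Z'$. By Tietze's theorem, the maps
\[
c(x_1)=\kappa(u_{x_1}),\qquad U(x_1,z)=u_{x_1}(z)
\]
extend continuously to all $x_1\in\R$, with $c$ still taking values in $[0,1]^{n_2}$. Put
\[
X=X_1\times[0,1]\times\{0\}^{n_1-2},\qquad u_x=u_{x_1},\qquad r(x)=\min\{|x_2|,1\},
\]
and let $\Gamma=\{(x,c(x_1)):x\in X\}$, which is closed. Take the follower \eqref{eq:follower} and
\[
\F_k(x,y)=2-x_2,\qquad\G_k=1,\qquad\Hc_1(w)=d(w,\Gamma).
\]

\emph{Proof of (i) and (ii).} Let $u\in Z'$, and let $\check x_1$ be the point of $X_1$ that corresponds to $u$. For every other $x_1\in X_1$, the point $c(x_1)$ is private for $u_{x_1}\ne u$. Lemma \ref{lem:core} therefore gives
\[
E_u=\check w+[0,1]e,\qquad\M_u=\{\check w\}.
\]
Here $\check w=((\check x_1,0,\dots,0),c(\check x_1))$ and $e$ is the unit vector along $x_2$. All objectives decrease strictly along $e$, so (i) and (ii) follow.

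\emph{Proof of (iii).} The data and $\Psi_u$ are continuous, so $D$ is the whole space. Take $\partial\F_k=\{-e\}$ and $\partial(-\G_k)=\{0\}$ at every point.

The functions $U,c,b,u$ do not depend on $x_2$. Hence there is $C>0$ such that, for $x$ near $\check x$ and $z\in\Theta$, replacing $x_2$ by a nearby $x_2'$ changes $(\phi+u)(x,z)$ by at most $C|(x_2')^2-x_2^2|$. The same bound holds for
\[
\Psi_u(x,y)=\max_{z\in\Theta}\min\{y_1-z_1,\,-(\phi+u)(x,z)\}.
\]
Also, $\Gamma$ is a product with the factor $[0,1]$ in the variable $x_2$. So $\Hc_1$ is nonincreasing in $x_2$ for $x_2<1$. Thus $h^+(w;e)\le2C|x_2|$ near $\check w$ for each $h\in\{\Hc_1,\phi+u,\Psi_u\}$.

Consider the half-space $\Pi(w)=\{a:\langle a,e\rangle\le2C|x_2|\}$. Its support function equals $2C|x_2|t$ at $te$ for $t\ge0$, and $+\infty$ at all other vectors. It is therefore an upper convexificator of each of these three functions at $w$. The map $\Pi$ is usc at $\check w$, so (h1) holds.

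Now $\Xi=\{a:\langle a,e\rangle\le0\}$ is a closed convex cone, and $\Xi^\circ=\R_+e=T(E_u,\check w)$. This gives (h3) and (h4). Condition (h2) holds because $E_u$ is convex. Finally, \eqref{eq:kkt} would give $(\sum_k\xi_k)e\in\Xi$, which is impossible for $\xi\in\R^n_+\setminus\{0\}$.
\end{proof}

\begin{remark}
As permitted in \cite{LPS}, the convexificators of the constraints are unbounded. With these convexificators, no multipliers make $\check w$ feasible for the Mond--Weir dual. So the first assertion of \cite[Theorem 5.2]{LPS} also fails almost surely. Since $q=1$, using different noises for different lower level constraints would not help.
\end{remark}

One might try to escape Theorem \ref{thm:kkt} by perturbing the upper level constraint, or by letting the noise depend on $x$. The second counterexample shows that neither restores the reduction for discontinuous objectives.

\begin{theorem}\label{thm:lsc}
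Let $n_1,n_2\ge1$, and let $\mu$ be a joint noise carried by a quasianalytic space. There is a problem {\rm(A)} with continuous lower level data, no upper level constraints and one lsc objective, such that for $\mu$-almost every $u$:
\begin{itemize}
\item[(i)] $u$ is admissible, $(\mathrm A_u)$ has minimum value $2$, and $(\mathrm A_u^*)$ has minimum value $1$;
\item[(ii)] some global solution of $(\mathrm A_u)$ is not a local solution of $(\mathrm A_u^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:private} with $N=n_1+n_2$. For each $j$, apply Lemma \ref{lem:cantor} with $Q=[2j,2j+1]\times[0,1]^{N-1}$. The set $\Gamma=\bigcup_j\Gamma_j$ is closed. It projects homeomorphically onto a closed set $X\subseteq\R^{n_1}$, so it is the graph of a continuous map $c:X\to[0,1]^{n_2}$.

For $x\in X$ put $u_x=\pi(x,c(x))$ and $r(x)=r(x,c(x))$. Extend $c$, $r$ and $U(x,z)=u_x(x,z)$ by Tietze's theorem. Take the follower \eqref{eq:follower}, $\G_1=1$ and
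\[
\F_1(x,y)=\begin{cases}2-r(x)&\text{if }(x,y)\in\Gamma,\\3&\text{otherwise.}\end{cases}
\]
This function is lsc.

Let $u\in Z_j$. Each $w\in\Gamma$ is private for $\pi(w)$, so Lemma \ref{lem:core} gives
\[
E_u\cap\Gamma=\{w\in\Gamma:\pi(w)=u\},\qquad
\M_u\cap\Gamma=\{w\in\Gamma:\pi(w)=u,\ r(w)=0\}.
\]
Since $(\pi,r)$ maps $\Gamma_j$ onto $Z_j\times[0,1]$, assertion (i) follows.

For (ii), choose $w_m\in\Gamma_j$ with $(\pi,r)(w_m)=(u,1/m)$. A subsequence converges to a point $\check w$ with $(\pi,r)(\check w)=(u,0)$. Then $\check w$ solves $(\mathrm A_u)$, while $w_m\in E_u$ and $\F_1(w_m)=2-1/m$.
\end{proof}

\begin{remark}
The gap in Theorem \ref{thm:lsc} survives perturbations of the remaining data. Lemma \ref{lem:core} uses only that $f$ is strictly increasing in $z_1$. Changing the leader's objective by at most $1/3$ leaves a gap of at least $1/3$. Repeating the objective gives an example for every $n$.
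\end{remark}

A finite-dimensional space of smooth perturbations also fails, even if it contains bump functions.

\begin{proposition}\label{prop:finite}
Let $n_1\ge2$, and let $\mu$ be a noise carried by a finite-dimensional subspace $\Lc$ of $C^\infty(\R^{n_2})$. There is a problem with continuous data such that almost every $u$ is admissible and {\rm(T)} fails for $(\mathrm A_u)$.
\end{proposition}

\begin{proof}
Let the components of $v:\R^{n_2}\to\R^m$ span $\Lc$, and let $V_z$ be the span of all vectors $\partial^\alpha v(z)$. Choose $z_0\in(0,1)^{n_2}$ at which $\dim V_z$ is largest. On a small open cube $Q$ around $z_0$, a fixed list of derivatives of $v$ is a basis of $V_z$. Let $A(z)$ be the matrix with these columns. Then $\partial_iA=AB_i$ for smooth matrices $B_i$.

Suppose that $\langle a,v\rangle$ is flat at a point of $Q$. Then $a^{\top}A$ vanishes at that point and solves a linear differential equation along each segment in $Q$. Hence $a^\top A=0$ on $Q$. Since $v(z)\in V_z$, the function $\langle a,v\rangle$ vanishes on $Q$.

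Repeat the construction of Theorem \ref{thm:kkt} with $\kappa$ taking values in $Q$. Let $u\in Z'$, and let $x\in X$ with $x_2>0$. By Theorem \ref{thm:private}(ii), either $u$ and $u_x$ differ at $c(x_1)$ or they agree on $Q$. In the first case Lemma \ref{lem:core}(ii) applies. In the second, $Y_u(x)$ contains a neighborhood of $c(x_1)$. In both cases $(x,c(x_1))\notin\M_u$.

So $x_2=0$ on $\M_u$, and the point $\check w$ solves $(\mathrm A_u)$. By Lemma \ref{lem:core}(i), $E_u$ still contains $\check w+[0,1]e$. Hence (T) fails.
\end{proof}

For polynomial noise of bounded degree, the irregularity can be moved entirely into the leader's objective, as the next example illustrates.

\begin{example}
Let $n_2=1$ and $u(z)=u_0+u_1z+u_2z^2$, where the coefficients have any law on $[-\frac1{10},\frac1{10}]^3$. For $x=(v_0,v_1,v_2,c,r)\in\R^5$ take the polynomial follower
\[
f=-r(z-c)^2,\qquad\phi_1=-(v_0+v_1z+v_2z^2),\qquad\phi_2=z^2-4.
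\]
Every $u$ is admissible. Given $\eps>0$, Theorem \ref{thm:private} and Lusin's theorem provide a compact set $K$ with $\mu(K)>1-\eps$ and a continuous choice $\kappa:K\to[0,1]$ of private points. Let the leader's objective be $2-r$ on the compact set
\[
\{(x,y):v\in K,\ c=y=\kappa(v),\ 0\le r\le1\},
\]
and $3$ elsewhere.

Fix $u\in K$ and a point of this set with $r>0$. There $y$ is the strict maximizer of $f$, so it is optimal for the follower only if it is the only feasible point. This cannot happen, because $\phi_2+u<0$ near $y$, and $\phi_1+u$ is either nonzero at $y$ or identically zero. So the objective is at least $2$ on $\M_u$.

The points with $v=u$ lie in $E_u$ for all $r\in[0,1]$, and in $\M_u$ for $r=0$. Thus (T) fails with probability greater than $1-\eps$.
\end{example}

\section{Almost sure optimality conditions}\label{sec:pos}

The counterexamples use the fact that a quasianalytic noise cannot be raised in one region while staying fixed in another. We now show that this freedom is enough to restore the reduction.

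\begin{definition}
A noise $\mu$ is \emph{diffuse along} a nonzero $\chi\in C(\R^{n_2})$ if every Borel set that meets each line $u+\R\chi$ at most once is $\mu$-null. A sequence $(\chi_k)_{k\ge1}$ of nonzero, nonnegative continuous functions is \emph{separating} if for all $y\ne z$ there is $k$ with $\chi_k(y)=0<\chi_k(z)$.
\end{definition}

There are two simple sufficient conditions for diffuseness. First, the law of $u'+\tau\chi$ is diffuse along $\chi$ if $\tau$ has no atoms and is independent of $u'$, by Fubini's theorem. Second, $\mu$ is diffuse along $\chi$ if all translations by $t\chi$ preserve its null sets. Indeed, a set as in the definition has uncountably many disjoint translates.

\begin{theorem}\label{thm:pos}
Let $\mu$ be diffuse along every member of a separating sequence, and let {\rm(A)} satisfy {\rm(S)}.
\begin{itemize}
\item[(i)] For each Borel set $C\subseteq\R^{n_1+n_2}$ and $\mu$-almost every admissible $u$,
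\[
E_u\cap C\ne\emptyset\ \Longrightarrow\ \M_u\cap C\ne\emptyset.
\]
\item[(ii)] For $\mu$-almost every admissible $u$, the problem $(\mathrm A_u)$ has property {\rm(T)}.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix a closed ball $B$ about the origin, of integer radius. Let $\mathcal N$ be the set of $u$ such that $Y_u(x)\subseteq B$ for all $x$, $E_u\cap C\ne\emptyset$ and $\M_u\cap C=\emptyset$. It suffices to prove that $\mathcal N$ is null.

\emph{Step 1: measurability.} For $\delta\ge0$ let
\[
V_\delta(u,x)=\inf\{f(x,z):z\in B,\ g(x,z)+u(z)\le-\delta\}.
\]
This function is lsc, because $f$ and $g$ are lsc and $B$ is compact. Suppose that all $Y_u(x)$ lie in $B$. Among the points that satisfy the constraints of both levels, $\M_u$ is then defined by $f\le V_0$, and $E_u$ by $f\le\inf_mV_{1/m}$. These are Borel conditions on $(u,x,y)$. Also, the set of $u$ for which some $Y_u(x)$ leaves $B$ is the projection of a Borel set. Hence $\mathcal N$ is a Boolean combination of projections of Borel sets, and so it is $\mu$-measurable.

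\emph{Step 2: nested compact sets.} Suppose that $\mu(\mathcal N)>0$, and take a compact $A_0\subseteq\mathcal N$ of positive measure. Given a compact set $A_{k-1}$ of positive measure, define for $\delta>0$
\[
A_{k-1}^\delta=\{u\in A_{k-1}:u+t\chi_k\in A_{k-1}\text{ for some }t\ge\delta\}.
\]
This set is compact, since the possible values of $t$ are bounded. The Borel set $A_{k-1}\setminus\bigcup_mA_{k-1}^{1/m}$ meets each line parallel to $\chi_k$ at most once, so it is null. We can therefore choose $\delta_k>0$ such that $A_k:=A_{k-1}^{\delta_k}$ has positive measure. By compactness there is $u\in\bigcap_kA_k$.

\emph{Step 3: raising the noise away from one point.} Choose $(x,y)\in E_u\cap C$ and put $I=\{k:\chi_k(y)=0\}$. Fix $m$. Starting from $u\in A_m$, do the following for $k=m,m-1,\dots,1$. If $k\in I$, add $t\chi_k$ with $t\ge\delta_k$ so as to move from $A_k$ into $A_{k-1}$. If $k\notin I$, change nothing and use $A_k\subseteq A_{k-1}$. The result is a function $u_m\in A_0$ with
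\[
u_m(y)=u(y),\qquad u_m\ge u+\delta_k\chi_k\quad(k\in I,\ k\le m).
\]
Let $u'\in A_0$ be a cluster point of $(u_m)$. Since the sequence $(\chi_k)$ is separating,
\[
u'(y)=u(y),\qquad u'(z)>u(z)\quad\text{for all }z\ne y.
\]
Thus $y\in Y_{u'}(x)$, and every other $z\in Y_{u'}(x)$ satisfies $g(x,z)+u(z)<0$. By \eqref{eq:psi}, $f(x,y)\le f(x,z)$ for all such $z$. Hence $(x,y)\in\M_{u'}\cap C$, which contradicts $u'\in\mathcal N$.

(ii) Apply (i) to the countably many sets
\[
C=\{w\in O:\Phi_k(w)<a_k\text{ for all }k\},
\]
where $O$ is a rational ball and $a\in\mathbb Q^n$. Let $u$ be admissible and outside the exceptional sets. Suppose that $\check w$ is weak Pareto optimal in $\M_u\cap\mathcal U$, where $\mathcal U$ is an open neighborhood of $\check w$, possibly the whole space.

Suppose that some $w\in E_u\cap\mathcal U$ has $\Phi_k(w)<\Phi_k(\check w)$ for all $k$. Choose $O$ with $w\in O\subseteq\mathcal U$, and choose $a$ with $\Phi_k(w)<a_k<\Phi_k(\check w)$. Then (i) gives a point of $\M_u\cap\mathcal U$ that improves all objectives, a contradiction.
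\end{proof}

\begin{remark}
Singling out a point by adding bump functions is the idea behind the variational principle of Deville, Godefroy and Zizler \cite{DGZ}. Here the sum must also stay inside a prescribed set of positive measure, and Step 2 arranges this. No continuity of the upper level data is used, and the upper level constraints are not perturbed.
\end{remark}

Once (T) is available, multipliers follow from the separation argument of \cite{LPS}. We record the form that we need.

\begin{lemma}\label{lem:mult}
Let a bounded problem have property {\rm(T)}, and let $\check w$ be a local weak Pareto solution. If {\rm(h1)} and {\rm(h4)} hold and
\begin{equation}\label{eq:cq}
\Xi^\circ\subseteq cl\big(W(E,\check w)\cap D\big),
\end{equation}
then \eqref{eq:kkt} holds. In particular, {\rm(T)} implies {\rm(K)} for continuous data.
\end{lemma}

\begin{proof}
Put $\varphi_k=\F_k-\Phi_k(\check w)\G_k$. Let $\mathcal B$ be the convex hull of the union of the compact sets $\partial\F_k+\Phi_k(\check w)\partial(-\G_k)$.

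Take $d\in W(E,\check w)\cap D$ and $t_m\downarrow0$ with $\check w+t_md\in E$. By (T), there is $k$ with $\varphi_k(\check w+t_md)\ge0=\varphi_k(\check w)$ for infinitely many $m$. Since $\Phi_k(\check w)\ge0$,
\[
0\le\varphi_k^+(\check w;d)\le\max_{a\in\mathcal B}\langle a,d\rangle.
\]
The right side is continuous in $d$, so by \eqref{eq:cq} it is nonnegative on $\Xi^\circ$. Hence the origin cannot be strictly separated from the closed convex set $\mathcal B+pos\,\Xi$. This is \eqref{eq:kkt}.

For continuous data, $D$ is the whole space. Condition (h2) gives $E-\check w\subseteq W(E,\check w)$, and so $T(E,\check w)\subseteq cl\,W(E,\check w)$. Thus (h3) implies \eqref{eq:cq}.
\end{proof}

We can now combine the two directions.

\begin{theorem}\label{thm:threshold}
Let $n_1\ge2$, $n_2\ge1$ and $n\ge1$, and let $C\{M\}$ be a Denjoy--Carleman class on $\R^{n_2}$. The following are equivalent.
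\begin{itemize}
\item[(a)] $\sum_kM_{k-1}/M_k<\infty$.
\item[(b)] There is a noise carried by $C\{M\}$ such that, for every problem satisfying {\rm(S)}, $(\mathrm A_u)$ has property {\rm(T)} for almost every admissible $u$.
\item[(c)] There is a noise carried by $C\{M\}$ such that, for every problem with continuous data satisfying {\rm(S)}, $(\mathrm A_u)$ has property {\rm(K)} for almost every admissible $u$.
\end{itemize}
If {\rm(a)} holds, the noise can be chosen with $\sup|u|\le\eps$, for any given $\eps>0$.
\end{theorem}

\begin{proof}
Assume (a). By Lemma \ref{lem:DC}, choose bumps whose supports have diameters tending to zero. Enumerate their rational translates as $(\chi_k)$. This sequence is separating: for $y\ne z$, take a bump whose support has diameter less than $\|y-z\|$, translated so that it is positive at $z$.

Let the $\tau_k$ be independent and uniform on $[-1,1]$, and put
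\[
u=\eps\sum_{k\ge1}2^{-k}\tau_k\chi_k.
\]
Then $|\partial^\alpha u|\le\eps2^{|\alpha|}M_{|\alpha|}$, and the law of $u$ is diffuse along each $\chi_k$. Theorem \ref{thm:pos} gives (b).

Lemma \ref{lem:mult} shows that (b) implies (c). If (a) fails, then $C\{M\}$ is quasianalytic by Lemma \ref{lem:DC}, and Theorem \ref{thm:kkt} excludes (c).
\end{proof}

The threshold also separates familiar random fields.

\begin{example}
Let $u$ be the centered stationary Gaussian field on $\R^{n_2}$ with spectral density $\rho(\lambda)=\exp(-\|\lambda\|^\gamma)$, where $\gamma>0$.

Suppose that $\gamma\ge1$. Then
\[
\mathbb E|\partial^\alpha u(z)|^2=\int\lambda^{2\alpha}\rho(\lambda)\,d\lambda\le C^{|\alpha|+1}(|\alpha|!)^2.
\]
So for large $R$ and every ball $B$, the sum $\sum_\alpha R^{-|\alpha|}(|\alpha|!)^{-2}\|\partial^\alpha u\|_{L^2(B)}^2$ is almost surely finite. By Sobolev's inequality, $u$ is almost surely real analytic, and Theorems \ref{thm:kkt} and \ref{thm:lsc} apply. The case $\gamma=2$ is the squared exponential covariance.

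Suppose instead that $\gamma<1$. Choose $1<\sigma<1/\gamma$ and take the bumps of Lemma \ref{lem:DC} for $M_k=(k!)^\sigma$. Their Fourier transforms satisfy $|\hat\chi(\lambda)|\le C\exp(-c\|\lambda\|^{1/\sigma})$, so $\int|\hat\chi|^2/\rho<\infty$. These bumps and their translates therefore lie in the Cameron--Martin space, and translations along them preserve null sets \cite[Section 2.4]{Bogachev}. Theorem \ref{thm:pos} applies.

Hence this field restores (T) for all problems, for almost every admissible $u$, exactly when $\gamma<1$. The second argument also applies to every Mat\'ern field, whose spectral density is $(1+\|\lambda\|^2)^{-\nu-n_2/2}$ with $\nu>0$.
\end{example}

\section{Conclusions}

In the generality of \cite{LPS}, no analytic or quasianalytic noise on the follower's constraints makes the passage from (A) to $(\mathrm A^*)$ almost surely valid for all problems. Every non-quasianalytic Denjoy--Carleman class contains a noise that does, under (S) and boundedness. For continuous data and $n_1\ge2$, the same threshold governs the multiplier rule in the form \eqref{eq:kkt}. For discontinuous data we obtain that rule under \eqref{eq:cq} in place of (h2) and (h3).

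The counterexamples depend on the law of the noise. Their upper level data encode an irregular closed set, through either a coupling constraint or a jump of the objective, and we make no negative claim for semialgebraic upper level data. We do not know whether Proposition \ref{prop:finite} extends to finite-dimensional spaces of functions that are merely continuous.

\begin{thebibliography}{99}\small
\bibitem{Bogachev} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{BLPV} J. Bolte, Q.-T. Le, E. Pauwels, S. Vaiter, Geometric and computational hardness of bilevel programming, arXiv:2407.12372.
\bibitem{CMT} A. Chang, A. McDonald, K. Taylor, Prescribed projections and efficient coverings by curves in the plane, arXiv:2310.08776.
\bibitem{Csornyei} M. Cs\"ornyei, How to make Davies' theorem visible, \emph{Bull. London Math. Soc.} 33 (2001), 59--66.
\bibitem{Davies} R. O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 215--232.
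\bibitem{DP} S. Dempe, M. Pilecka, Necessary optimality conditions for optimistic bilevel programming problems using set-valued programming, \emph{J. Global Optim.} 61 (2015), 769--788.
\bibitem{DGZ} R. Deville, G. Godefroy, V. Zizler, A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions, \emph{J. Funct. Anal.} 111 (1993), 197--212.
\bibitem{GD} N. Gadhi, S. Dempe, Necessary optimality conditions and a new approach to multiobjective bilevel optimization problems, \emph{J. Optim. Theory Appl.} 155 (2012), 100--114.
\bibitem{GKR} D. Gaumont, D. Kamburova, J. P. Revalski, Generic variational principles for supinf problems with constraints, arXiv:2609.28289.
\bibitem{GJS} H. G\"unzel, H. Th. Jongen, O. Stein, On the closure of the feasible set in generalized semi-infinite programming, \emph{Cent. Eur. J. Oper. Res.} 15 (2007), 271--280.
\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
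\bibitem{HSY} B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.} 27 (1992), 217--238.
\bibitem{JHHZ} X. Jiang, C. He, M. Hong, S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409.
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{LPS} F. Lara, R. Pandey, V. Singh, Optimality conditions and duality for multiobjective fractional bilevel optimization problems, arXiv preprint, November 2025.
\bibitem{Nikodym} O. Nikodym, Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles, \emph{Fund. Math.} 10 (1927), 116--168.
\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill, 1987.
\end{thebibliography}

\end{document}
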